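# The Exact Limits of Feature-wise Structure-agnostic Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-agnostic learning lets the data choose among three invariances: $\phi\perp E\mid Y$ ($\mathcal I_1$), $Y\perp E\mid\phi$ ($\mathcal I_2$) and $\phi\perp E$ ($\mathcal I_3$). The heterogeneous objective of Behnam and Wang lets each feature choose separately. We determine what this certifies about a bounded score computed by a linear head, and how much is gained by testing every block of at most $k$ features. We work at the population level, with finitely many labels and environments, integrable features, and unrestricted randomized encoders.

If all blocks must satisfy $\mathcal I_1$, or all must satisfy $\mathcal I_3$, exactly $k$ moments of the score are certified. If each block chooses between the two, the certificate drops to $a$ class-conditional and $b$ marginal moments for some $a+b=k-1$, together with $k$ moments along the contrasts that both invariances share. This is exact under a linear independence condition on the score, which is automatic for $k=1$. If some nondegenerate finite-valued representation satisfies $\mathcal I_2$, then allowing $\mathcal I_2$ leaves nothing certified for any $k$. Each construction uses $2k+1$ bounded features.

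In particular, suppose the input laws of the environment–label pairs are linearly independent, and so are the environments' label distributions. Then every bounded score has zero feature-wise violation. It is even the sum of two randomized scores with exponential tails, one satisfying equalized odds and the other demographic parity.

## 1 Introduction

Invariant representation learning asks features to behave alike across environments, in a sense dictated by the causal structure [1, 22]. There are two ways to enforce this. **Joint** penalties test the whole representation. **Feature-wise** penalties test one coordinate at a time. The SaCRL framework of Behnam and Wang [3] has a version of each. Its feature-wise version lets every coordinate select its own invariance, and comes with identification and generalization statements modelled on the joint ones.

Take two hospitals with different disease prevalence, and suppose a patient's record reveals both the diagnosis and the hospital. A score that simply reports the hospital is plainly not invariant. Yet it is the sum of three bounded features, each satisfying one of the invariances exactly (Section 3.1). The natural repair is to test pairs of features, then triples, and so on. **How much can any such repair certify about the predictor?**

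We answer this question for linear heads, in the setting of Section 3.2.

1. With one fixed invariance, $\mathcal I_1$ or $\mathcal I_3$, blocks of size $k$ certify $k$ moments and nothing else. Width $2k+1$ always suffices and is sometimes necessary (Theorem 6.1).
2. With a free choice between $\mathcal I_1$ and $\mathcal I_3$, one moment is lost outside their shared contrasts, and the encoder may divide the remaining $k-1$ between the two invariances. This is exact for regular scores (Theorem 6.2).
3. If $\mathcal I_2$ can be met in a nondegenerate way, every score passes at every block size (Theorem 6.3).
4. For regular scores, we characterize feasibility for every prescribed assignment of $\mathcal I_1$ and $\mathcal I_3$ to proper blocks, at every width (Theorem 6.4).

On large enough finite input spaces, the second and third cases together cover almost every distribution (Corollary 3). Related work is in Appendix A and proofs are in Appendix B.

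## 2 Background

The input $X$ takes values in a measurable space $\mathcal X$. The label $Y$ and the environment $E$ take finitely many values, and every *cell* $(e,y)$ has positive probability. We write $P_{e,y}$ for the law of $X$ in a cell and $P_e$ for its law in an environment.

**Definition 2.1 (Invariances [3, 22]).** A random variable $Z$ satisfies

- $\mathcal I_1$ (anti-causal) if $Z\perp E\mid Y$;
- $\mathcal I_2$ (confounded-descendant) if $Y\perp E\mid Z$;
- $\mathcal I_3$ (confounded-outcome) if $Z\perp E$.

In fairness these are equalized odds, sufficiency and demographic parity [2]. The first and third pass to functions of $Z$. The second does not.

The population form of the heterogeneous objective [3, Section 5.3] is
$$\mathcal L_{\rm het}(\phi,w)=\max_e\mathcal R_e(w\circ\phi)+\lambda\sum_{j=1}^d\min_{t\in\{1,2,3\}}V_t(\phi_j).$$
Here $\mathcal R_e$ is the risk in environment $e$. We allow any violation measures $V_t\ge0$ that vanish under $\mathcal I_t$. Using a SoftMin of temperature $\beta$, as in [3], changes the objective by at most $\lambda d\log3/\beta$.

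## 3 Problem Formulation

### 3.1 Motivation

Consider two environments and a binary label that is a function of $X$. Let $\Delta=\mathbb E_2Y-\mathbb E_1Y\ne0$. For any $f:\mathcal X\to[0,1]$, set $c=(\mathbb E_2f-\mathbb E_1f)/\Delta$. Then $f-cY$ has the same mean in both environments.

Write $f-cY=h_0+Rs$, with constants $h_0$ and $R=1+|c|$, and with $s\in[0,1]$. Let $\xi$ be uniform on $[0,1)$ and let $\{\cdot\}$ denote the fractional part. Put
$$\phi_1=cY+h_0-R\xi,\qquad \phi_2=R\{\xi+s\},\qquad \phi_3=R\lfloor\xi+s\rfloor. \tag{1}$$

These features sum to $f$. The first satisfies $\mathcal I_1$. The second is independent of the data. The third is two-valued and has the same mean in both environments, so it satisfies $\mathcal I_3$. Thus the penalty is zero whatever $f$ is.

### 3.2 Problem Setup

**Definition 3.1 (Implementation).** A *score* is a bounded measurable function $f:\mathcal X\to\mathbb R$. A *representation* of width $d$ is a vector $\phi\in\mathbb R^d$ computed from $X$ and an independent random seed. It *implements* $f$ if it is integrable and $\phi_1+\dots+\phi_d=f(X)$.

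The encoder is given neither $E$ nor $Y$. Rescaling coordinates preserves $\mathcal I_1$ and $\mathcal I_3$, so our necessary conditions apply to every linear head. Proposition 2 gives conditions under which the seed can be removed.

**Definition 3.2 (Block).** A *$k$-block* is a nonempty set $S\subseteq[d]$ with $|S|\le k$, where $k\ge1$. It satisfies $\mathcal I_t$ if $\phi_S=(\phi_j)_{j\in S}$ does.

## 4 Contrast Framework

**Definition 4.1 (Contrasts).** Define the finite-dimensional spaces of signed measures
$$\mathcal U_1=\operatorname{span}\{P_{e,y}-P_{e',y}\},\qquad \mathcal U_3=\operatorname{span}\{P_e-P_{e'}\},\qquad \mathcal U_0=\mathcal U_1\cap\mathcal U_3.$$

For $t\in\{1,3\}$, a block $S$ satisfies $\mathcal I_t$ exactly when every $u\in\mathcal U_t$ obeys
$$\int\mathbb E[h(\phi_S)\mid X=x]\,du(x)=0\quad\text{for all bounded measurable }h. \tag{2}$$

**Definition 4.2 (Order).** For $t\in\{0,1,3\}$, the *order* $o_t(f)$ is the supremum of the integers $n\ge0$ such that $\int f^j\,du=0$ for all $u\in\mathcal U_t$ and all $j\le n$.

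Thus $o_1$ counts the class-conditional moments that agree across environments, and $o_3$ counts the marginal ones.

**Definition 4.3 (Regularity).** A score is *$r$-regular* if $\sum_{j<r}f^ju_j=0$, with all $u_j\in\mathcal U_1+\mathcal U_3$, forces every $u_j=0$.

Every score is 1-regular. An irregular score solves a polynomial equation whose coefficients are contrast densities. If $(E,Y)$ is a function of $X$, a score whose law has at least $r$ support points in each cell is $r$-regular.

**Lemma 1 (Certified Moments).** If $\phi$ implements $f$ and (2) holds for every $u\in\mathcal U_t$ and every $n$-block, then $o_t(f)\ge n$.

**Lemma 2 (Shared Contrasts).** If the laws $P_{e,y}$ are linearly independent, and so are the label distributions $P(Y\in\cdot\mid E=e)$, then $\mathcal U_0=\{0\}$.

The second hypothesis holds generically when there are no more environments than classes. The DomainBed experiments of [3] have three training environments and at least five classes.

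## 5 Encoders

All our bounded block constructions start from one encoder.

**Definition 5.1 (Carry Encoder).** The inputs are $A\in\{0,\dots,k\}$ and $B\in[0,1]$, and $L,R>0$ are constants.

1. Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $[0,1)$. Set $\xi_0=\{B-\xi_1-\dots-\xi_k\}$.
2. Let $K=\sum_{i=0}^k\xi_i-B$, which lies in $\{0,\dots,k\}$ almost surely.
3. Independently draw $\alpha,\gamma\in\{0,1\}^k$, uniformly among vectors with $A$ ones and $K$ ones respectively. Set $\alpha_0=0$.
4. Output the *masks* $R\xi_i+L\alpha_i$ for $0\le i\le k$, and the *carries* $-R\gamma_i$ for $1\le i\le k$.

The $2k+1$ outputs sum to $LA+RB$.

**Lemma 3 (Polynomial Views).** Let $i+j\le k$. The expectation of any bounded function of $i$ masks and $j$ carries is a polynomial of degree at most $i$ in $A$ and at most $j$ in $B$.

The next three lemmas handle $\mathcal I_2$. Call a random variable *$\epsilon$-weak* if, for every $x$, its law given $X=x$ has a density in $[1-\epsilon,1+\epsilon]$ with respect to one fixed probability measure.

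**Lemma 4 (Weak Views).** For every $\epsilon>0$, every score has a bounded implementation of width $2k+1$ whose $k$-blocks are all $\epsilon$-weak.

**Lemma 5 (Completion).** Suppose the $P_{e,y}$ are linearly independent, and let $N$ be four times the number of cells. Let $\epsilon$ be small enough and let $w_{e,y}:\mathcal X\to[1-\epsilon,1+\epsilon]$ be measurable. Then there are positive functions $q_1,\dots,q_N$ summing to one such that

- $q_\nu=1/N+O(\epsilon^{1/3})$ uniformly;
- each matrix $\big(\int q_\nu w_{e,y}\,dP_{e,y}\big)_{e,y}$ has rank one.

The constants depend only on the $P_{e,y}$.

**Lemma 6 (Tagging).** Let $z\in\mathbb R^d$ be a bounded random vector with $d\ge k+2$. For each $k$-block $T$, let $C_T$ be a finite-valued random variable. From these and fresh randomness one can form a bounded $\phi\in\mathbb R^d$ with $\sum_j\phi_j=\sum_jz_j$ and the following property. For every $k$-block $S$, the vector $\phi_S$ determines $(z_S,(C_T)_{T\subseteq S})$, and is conditionally independent of $(E,Y)$ given this tuple.

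## 6 Theoretical Results

### 6.1 What Blocks Certify

**Theorem 6.1 (One Invariance).** Fix $t\in\{1,3\}$. A score $f$ has an implementation whose $k$-blocks all satisfy $\mathcal I_t$ if and only if $o_t(f)\ge k$. In that case $2k+1$ bounded features suffice. For every $k$ there is an instance where $2k$ features do not.

Letting each block choose weakens this certificate by an exact amount.

**Theorem 6.2 (Free Choice).** If $f$ has an implementation in which every $k$-block satisfies $\mathcal I_1$ or $\mathcal I_3$, then
$$o_1(f)+o_3(f)\ge k-1\qquad\text{and}\qquad o_0(f)\ge k. \tag{3}$$
Conversely, a $k$-regular score satisfying (3) has such an implementation with $2k+1$ bounded features.

We next allow the remaining invariance.

**Assumption 1 (Nondegenerate $\mathcal I_2$).** Some finite-valued representation $\psi$ satisfies $\mathcal I_2$, and conditionally on each of its values at least one of the following holds:

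- $E$ or $Y$ is constant;
- the laws of $X$ in the cells of positive probability are linearly independent.

The assumption holds if $E$ or $Y$ is a function of $X$. It also holds if the $P_{e,y}$ are linearly independent and the label shift is small enough, depending on these laws. For this, apply Lemma 5 with $w_{e,y}=P(e,y)/(P(e)P(y))$ and draw $\psi$ from $(q_\nu(X))_\nu$.

**Theorem 6.3 (Sufficiency Certifies Nothing).** Under Assumption 1, for every $k$ and every $d\ge2k+1$, every score has a bounded implementation of width $d$ whose $k$-blocks all satisfy $\mathcal I_2$.

### 6.2 Prescribed Assignments

Let $\mathcal B_1$ and $\mathcal B_3$ be families of proper subsets of $[d]$, with $d\ge2$, and put $\mathcal B_0=\mathcal B_1\cup\mathcal B_3$. Let $\tau_t$ be the least size of a nonempty subset of $[d]$ contained in no member of $\mathcal B_t$. Set $r=\tau_0$ if $\mathcal U_0\ne\{0\}$, and $r=\max(\tau_1,\tau_3)$ otherwise.

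**Theorem 6.4 (Any Assignment, Any Width).** Let $f$ be $r$-regular. It has an implementation of width $d$, with every member of $\mathcal B_1$ satisfying $\mathcal I_1$ and every member of $\mathcal B_3$ satisfying $\mathcal I_3$, if and only if
$$o_t(f)\ge\tau_t-1\qquad\text{for }t=0,1,3.$$
The features can be taken to have exponential tails.

For a $(k+1)$-regular score, this lowers the width in Theorem 6.2 to $k+1$, at the price of unbounded features. Partition $[k+1]$ into nonempty sets $T_1,T_3$ with $|T_t|\le o_t(f)+1$. Then let $\mathcal B_t$ consist of the sets that omit exactly one index, taken from $T_t$.

### 6.3 Consequences for the Heterogeneous Objective

**Corollary 1 (Collapse).** Suppose $d\ge3$, and either $\mathcal U_0=\{0\}$ or Assumption 1 holds. Then every score $f$ has a bounded implementation with $\mathcal L_{\rm het}=\max_e\mathcal R_e(f)$ for every $\lambda$. The penalty excludes no score.

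**Corollary 2 (Arbitrary Assignments).** Suppose $\mathcal U_0=\{0\}$, and let $\sigma\in\{1,3\}^d$ take both values. Every score has an implementation with exponential tails in which $\phi_j$ satisfies $\mathcal I_{\sigma(j)}$ for all $j$. In particular, every score can be written as
$$f(X)=\phi_1+\phi_2,\qquad \phi_1\perp E\mid Y,\qquad \phi_2\perp E.$$

**Corollary 3 (Generic Dichotomy).** Let $\mathcal X$ be finite, with at least as many points as there are cells. For Lebesgue-almost every law of $(X,E,Y)$, either Assumption 1 holds or no representation satisfies $\mathcal I_2$. So when blocks choose among all three invariances, Theorem 6.3 applies in the first case and Theorem 6.2 in the second.

Larger blocks do help once $\mathcal I_2$ is excluded. Let $D_3(f)$ be the largest Wasserstein-1 distance between the laws of $f$ in two environments. Let $D_1(f)$ be the largest such distance between two cells with the same label.

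**Corollary 4 (Rate of Repair).** Let $f$ take values in $[0,1]$ and have an implementation in which every $k$-block satisfies $\mathcal I_1$ or $\mathcal I_3$. Then $\min(D_1(f),D_3(f))\le C/k$ for an absolute constant $C$. For every $k$, some such instance has both distances at least $1/(k+1)$.

One might instead limit the size of the features. Write $\operatorname{osc}$ for the length of the smallest interval containing a variable's values. Define $\Gamma(f)$ as the infimum of $\operatorname{osc}g+\operatorname{osc}(f-g)$ over scores $g$ with $o_1(g)\ge1$ and $o_3(f-g)\ge1$.

**Proposition 1 (Feature Size).** If each feature of an implementation of $f$ satisfies $\mathcal I_1$ or $\mathcal I_3$, then $\sum_j\operatorname{osc}\phi_j\ge\Gamma(f)$. The infimum of this sum over such implementations of width three is at most $7\Gamma(f)$.

In Section 3.1 we have $\Gamma(f)\le1+2/|\Delta|$, so moderate label shift requires only moderate features.

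**Proposition 2 (Deterministic Encoders).** Suppose the $P_{e,y}$ are atomless and $f$ takes finitely many values. Then the implementations in Theorems 6.1–6.4 can be taken to be functions of $X$ alone, provided in Theorem 6.3 that $\psi$ is one.

## 7 Examples

### 7.1 Width $2k$ Is Not Enough

Let $\mathcal X=\{0,\dots,2k+1\}$ and $f(x)=x$. The signed measures on $\mathcal X$ that annihilate polynomials of degree at most $k$ form a space $\mathcal U$ of dimension $k+1$. Take $k+2$ environments: the uniform law, and its small perturbations along a basis of $\mathcal U$. Let $Y$ be independent of $(X,E)$. Then $\mathcal U_1=\mathcal U_3=\mathcal U$, and all orders of $f$ are at least $k$.

Suppose $d\le2k$ and all $k$-blocks satisfy (2). Write $X=F+F'$, where each of $F,F'$ sums at most $k$ features. For $0<\epsilon<1$, put
$$p(x)=\mathbb E[e^{\mathrm i\epsilon F}\mid x],\qquad q(x)=\mathbb E[e^{-\mathrm i\epsilon F'}\mid x].$$
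By (2), both are polynomials of degree at most $k$ on $\mathcal X$. Moreover $p(x)=e^{\mathrm i\epsilon x}q(x)$.

Taking $k+1$ forward differences gives $e^{\mathrm i\epsilon x}\tilde q(x)=0$ for $x=0,\dots,k$. Here $\tilde q$ has the same degree as $q$, with leading coefficient multiplied by $(e^{\mathrm i\epsilon}-1)^{k+1}$. Hence $q=0$. This is impossible, since $q(0)\to1$ as $\epsilon\to0$.

### 7.2 Regularity Cannot Be Dropped

Let $\mathcal X=\{-1,0,1\}$ and $f(x)=x$. Put $u=(1,-2,1)$ and $v=fu=(-1,0,1)$. For $e,y\in\{0,1\}$, set
$$P(Y=1\mid E=e)=\tfrac{1+e}{3},\qquad P_{e,y}=\tfrac13(1,1,1)+\tfrac1{20}\big(y(v-u)+\tfrac e3u\big).$$
Then $\mathcal U_1=\mathbb Ru$ and $\mathcal U_3=\mathbb Rv$. The orders are $o_1=1$, $o_3=0$ and $o_0=\infty$, so (3) holds with $k=2$.

Suppose every 2-block of an implementation satisfies $\mathcal I_1$ or $\mathcal I_3$. By Lemma 1, some $\phi_i$ violates $\mathcal I_3$. Every 2-block containing $i$ then satisfies $\mathcal I_1$. For bounded $h$, this gives
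$$\int\mathbb E[h(\phi_i)\mid x]\,dv=\sum_j\int\mathbb E[h(\phi_i)\phi_j\mid x]\,du=0.$$
So $\phi_i$ satisfies $\mathcal I_3$, a contradiction.

## 8 Conclusion

For unrestricted encoders, block tests of $\mathcal I_1$ and $\mathcal I_3$ constrain a regular score only through finitely many moments, however powerful the independence test. The freedom to choose between them costs one moment outside their shared contrasts. At block size one, that is the only moment there was. Under Assumption 1, the freedom to choose $\mathcal I_2$ removes every constraint at every block size. Stronger guarantees must therefore come from restricting the encoder or from testing the score itself.

# Appendix

## A Related Work

**Choosing an invariance.** That different causal structures call for different invariances is shown in [11, 20, 22]. Selecting one from data, feature by feature, is the proposal of [3].

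**Fairness.** A single score cannot meet several fairness criteria outside degenerate cases [2, 12]. A recent version for representations shows that $\mathcal I_1$ and $\mathcal I_3$ together destroy all signal about a binary label when base rates differ [15]. Corollary 2 is a counterpart: under Lemma 2's hypotheses, imposing the two criteria on different summands restricts nothing. That fair components can compose unfairly is known [8].

**Sums with common marginals.** The closest earlier work is bounded indistinguishability [4], which links agreement of $k$-dimensional marginals on the Boolean cube to polynomial approximation. Lemma 1 is the elementary direction of that link. Decompositions with prescribed one-dimensional marginals appear in [14, 21], and higher-dimensional marginals in [9]. Without integrability, marginals may fail to determine even the mean of a sum [17, 19, 23]. All our features are integrable.

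**Borrowed techniques.** Equation (1), like the construction for Theorem 6.1 at $k=1$, is subtractive dithering [18]. The carry encoder combines additive sharing modulo one [5] with symmetrization [16]. Lemma 5 splits a posterior, as in [10]. Lemma 6 uses standard parity sharing. The passage from moments to Wasserstein distance follows [13], and Proposition 2 is the purification argument of [7].

**Research gap.** The results on sums concern one kind of marginal constraint, and let the coupling be chosen separately for each distribution. Here one encoder must serve all environments and labels without being told either, and different blocks obey different conditional independences. To our knowledge, the characterizations in Theorems 6.2–6.4 and the optimal width in Theorem 6.1 are new.

## B Proofs

We use one fact repeatedly: **every linear functional on a finite-dimensional space of signed measures is integration against a simple function.** Indeed, evaluations on measurable sets separate points, so they span the dual.

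Invertible affine changes of $f$ preserve orders and regularity. We assume $0\le f\le1$ where convenient.

### B.1 Proof of Lemma 1 (Certified Moments)

Fix $u\in\mathcal U_t$. Let $M=\int\operatorname{Law}(\phi\mid x)\,du(x)$ and $s(z)=\sum_iz_i$. Under $|M|$, the coordinates are integrable and $s$ is bounded.

We show that, for $l\le n$, the marginals of $s^lM$ vanish on all sets of size at most $n-l$. For $l=0$ this is the hypothesis. If it holds for $l$, then for $|S|\le n-l-1$ and bounded $h$,
$$\int h(z_S)s^{l+1}\,dM=\sum_i\int h(z_S)z_i\,s^l\,dM=0.$$
Taking $S=\emptyset$ gives $\int f^l\,du=0$ for all $l\le n$. ∎

### B.2 Proof of Lemma 2 (Shared Contrasts)

An element of $\mathcal U_3$ has the form $\sum_ec_eP_e=\sum_{e,y}c_eP(y\mid e)P_{e,y}$. If it lies in $\mathcal U_1$, independence of the cell laws gives $\sum_ec_eP(y\mid e)=0$ for every $y$. Hence $c=0$. ∎

### B.3 Proof of Lemma 3 (Polynomial Views)

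Given $\xi$, a pattern with $h$ ones on $j$ specified coordinates of $\gamma$ has probability
$$\frac{(K)_h\,(k-K)_{j-h}}{(k)_j}, \tag{4}$$
where $(\cdot)_h$ is the falling factorial. This is a polynomial of degree $j$ in $K$. Likewise, a pattern on at most $i$ coordinates of $\alpha$ has probability of degree at most $i$ in $A$.

Sum over patterns, substitute $K=\sum_l\xi_l-B$, and expand. Each term is a monomial $A^{i'}B^{j'}$, with $i'\le i$ and $j'\le j$, times a bounded function of at most $i+j\le k$ of the $\xi_l$. Any $k$ of the $\xi_l$ are independent and uniform, whatever $B$ is. So the expectation of that function does not depend on $(A,B)$. ∎

### B.4 Proof of Lemma 4 (Weak Views)

Run the carry encoder with $A=0$ and $B=\frac12+f/R$, where $R\ge2$, and subtract $R/2$ from one feature. Consider a block of $i$ masks and $j$ carries. If $j=0$, its law does not depend on $x$.

Let $j\ge1$ and $n=k+1-i$, so $n\ge j+1\ge2$. The $i$ observed variables $\xi_l$ are uniform. Given their values, with sum $s\in[0,i]$,
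$$P(K=a\mid\text{observed }\xi_l)=M_n(a+B-s).$$
Here $M_n$ is the density of a sum of $n$ independent uniforms, which is continuous and is positive on $(0,n)$. By (4), the conditional probability $\pi(s,B)$ of a carry pattern with $h$ ones is continuous in $(s,B)$.

We claim that $\pi(s,\frac12)>0$. Take $a=h+a'$, where $a'\in\{0,\dots,i\}$ is nearest to $s$. Then (4) is positive at $K=a$, and
$$a+\tfrac12-s\in[h,h+1]\subseteq[0,n].$$
If this value is $0$ or $n$, then $s$ is a half-integer, and the other nearest integer gives $1$ or $n-1$. This proves the claim.

By compactness, $\pi(s,B)/\pi(s,\frac12)\to1$ uniformly as $R\to\infty$. ∎

### B.5 Proof of Lemma 5 (Completion)

**Step 1: Rank-one decomposition.** Write $c=(e,y)$ and $\ell_c=\int w_c\,dP_c$, and put $\delta=\epsilon^{1/3}$. For $\nu=(e,y,\sigma,\sigma')$ with $\sigma,\sigma'\in\{\pm1\}$, define
$$J_\nu=(\mathbf 1+\sigma\delta\mathbf e_e)(\mathbf 1+\sigma'\delta\mathbf e_y)^\top,\qquad \lambda_\nu=\frac1N+\sigma\sigma'\,\frac{\ell_{e,y}-1}{4\delta^2}.$$
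The $J_\nu$ average to the all-ones matrix, and $\sum_{\sigma,\sigma'}\sigma\sigma'J_\nu=4\delta^2\mathbf e_e\mathbf e_y^\top$. Hence $\sum_\nu\lambda_\nu J_\nu=\ell$. Also $\lambda_\nu J_\nu(c)-\ell_c/N=O(\delta)$.

**Step 2: Realization.** Choose simple functions $g_c$ dual to the measures $P_c$. The matrix $(\int g_{c'}w_c\,dP_c)$ equals $I+O(\epsilon)$. Inverting it gives uniformly bounded linear combinations $\tilde g_c$ of the $g_{c'}$ that are dual to the measures $w_cP_c$. Set
$$q_\nu=\frac1N+\sum_c\Big(\lambda_\nu J_\nu(c)-\frac{\ell_c}N\Big)\tilde g_c.$$
Then $\sum_\nu q_\nu=1$ and $q_\nu=1/N+O(\delta)>0$. Moreover $\int q_\nu w_c\,dP_c=\lambda_\nu J_\nu(c)$, which has rank one. If $w$ depends measurably on a parameter, so does $q$. ∎

### B.6 Proof of Lemma 6 (Tagging)

**Step 1: Sharing.** Write each $C_T$ in binary. Split each bit into $|T|$ shares, uniform subject to having that bit as their parity, and give one share to each member of $T$. A block $S$ recovers $C_T$ from its shares if $T\subseteq S$. Otherwise its shares of $C_T$ are uniform, whatever $C_T$ is.

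**Step 2: Storing a share without changing the sum.** Enumerate the shares by $n=1,2,\dots$. Suppose share $n$ equals $b$ and belongs to coordinate $j$. Fix $k+1$ other coordinates, and fill them with bits that are uniform subject to having parity $b$. Put minus their sum at coordinate $j$, and zero elsewhere.

The resulting integer vector $v^{(n)}$ sums to zero, and $v^{(n)}_j$ has parity $b$. A $k$-block not containing $j$ sees at most $k$ of the bits. The law of its view therefore does not depend on $b$.

**Step 3: Superposition.** Set $\phi=z+\sum_nQ^nv^{(n)}$. For a large enough constant $Q$, each $\phi_j$ determines $z_j$ and all the $v^{(n)}_j$. So $\phi_S$ determines $(z_S,(C_T)_{T\subseteq S})$. By Steps 1 and 2, the law of $\phi_S$ given $(E,Y,z,(C_T)_T)$ depends only on that tuple. ∎

### B.7 Proof of Theorem 6.1 (One Invariance)

Necessity is Lemma 1. For sufficiency, run the carry encoder with $A=0$, $B=f$ and $R=1$. By Lemma 3, the integrand in (2) is a polynomial of degree at most $k$ in $f(x)$, so the integral vanishes. Section 7.1 gives the lower bound on the width. ∎

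### B.8 Proof of Theorem 6.2 (Free Choice)

**Step 1: Necessity.** Let $a$ be the largest integer in $[0,k]$ such that all sets of size at most $a$ satisfy $\mathcal I_1$. Define $b$ likewise for $\mathcal I_3$.

Suppose $a+b\le k-2$. Then a set of size $a+1$ violates $\mathcal I_1$, and a set of size $b+1$ violates $\mathcal I_3$. Their union is a $k$-block violating both, a contradiction. So $a+b\ge k-1$, and Lemma 1 gives the first inequality in (3).

Every $k$-block satisfies (2) for $u\in\mathcal U_0$, so Lemma 1 also gives the second.

**Step 2: Routing functions.** Now assume (3) and $k$-regularity. For $l=1,\dots,k$, choose a simple function $g_l$ such that, for $0\le j\le k-l$,
$$\int f^jg_l\,du=\begin{cases}0,&u\in\mathcal U_1,\\[2pt] \int f^{j+l}\,du,&u\in\mathcal U_3.\end{cases} \tag{5}$$
The two prescriptions agree on $\mathcal U_0$ because $o_0(f)\ge k$. For each $j$ they therefore define a linear functional on $\mathcal U_1+\mathcal U_3$. By $k$-regularity, these combine into one functional on the span of the measures $f^ju$. Hence $g_l$ exists.

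**Step 3: A random split of the score.** Let $W$ be uniform on the grid $\{0,L,\dots,kL\}$. Define a law for a variable $D$ on this grid, given $X=x$, by requiring
$$\mathbb E[p(D)\mid x]=\mathbb E\,p(W)+\sum_{l=1}^k\frac{g_l(x)}{l!}\,\mathbb E\,p^{(l)}(W)$$
for all polynomials $p$ of degree at most $k$. Taking the Lagrange polynomials of the grid shows that each point has mass $1/(k+1)+O(1/L)$, uniformly in $x$. The masses sum to one, so this is a probability law for large $L$.

Let $Q$ be a polynomial in two variables of total degree at most $k$. Its $l$-th derivative in the second variable has degree at most $k-l$. So (5) and Taylor's formula give
$$\int\mathbb E[Q(f,D)\mid x]\,du=\begin{cases}\int\mathbb E\,Q(f,W)\,du,&u\in\mathcal U_1,\\[2pt] \int\mathbb E\,Q(f,W+f)\,du,&u\in\mathcal U_3.\end{cases} \tag{6}$$
In words, $D$ looks like pure noise to the contrasts in $\mathcal U_1$, while $f-D$ looks like pure noise to those in $\mathcal U_3$.

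**Step 4: Encoding.** Run the carry encoder with
$$A=D/L,\qquad R=kL+1,\qquad B=(f-D+kL)/R,$$
and subtract $kL$ from one feature. The features are bounded and sum to $f$.

Take a block with $i$ masks and $j$ carries. By Lemma 3, the integrand in (2) is a linear combination of the functions $\mathbb E[D^{i'}(f-D)^{j'}\mid x]$ with $i'\le i$ and $j'\le j$. Apply (6) to each.

- Against $\mathcal U_1$, it may be replaced by $\mathbb E[W^{i'}(f-W)^{j'}]$, of degree at most $j$ in $f$. So the block satisfies $\mathcal I_1$ if $j\le o_1(f)$.
- Against $\mathcal U_3$, it may be replaced by $\mathbb E[(W+f)^{i'}(-W)^{j'}]$, of degree at most $i$ in $f$. So the block satisfies $\mathcal I_3$ if $i\le o_3(f)$.

One of the two cases occurs, because $i+j\le k\le o_1(f)+o_3(f)+1$. ∎

### B.9 Proof of Theorem 6.3 (Sufficiency Certifies Nothing)

**Step 1: Reduction.** Draw $\psi$. With fresh randomness, draw an implementation $z$ from Lemma 4, padded with zeros to width $d$. We construct finite-valued variables $C_T$ such that, for every $k$-block $S$,
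$$Y\perp E\mid\big(\psi,z_S,(C_T)_{T\subseteq S}\big). \tag{7}$$

Condition on a value of $\psi$. If $E$ or $Y$ is then constant, take every $C_T$ constant. Otherwise $E$ and $Y$ are independent, the cells of positive probability form a product set, and their input laws are linearly independent. We keep the notation $P_{e,y}$ for these conditional laws.

**Step 2: Completing blocks in order of size.** Suppose the $C_T$ are defined for $|T|<|S|$, and let $Z_S=(z_S,(C_T)_{T\subsetneq S})$. We maintain that $Z_S$ is $O(\epsilon^{3^{1-|S|}})$-weak. Let $w(x,\zeta)$ be its density at $\zeta$ given $X=x$.

For each $\zeta$, apply Lemma 5 with every $w_{e,y}$ equal to $w(\cdot,\zeta)$. This gives functions $q_\nu(x,\zeta)$. Using fresh randomness, set $C_S=\nu$ with probability $q_\nu(X,Z_S)$.

To check the weakness bound, note that $Z_T$ is part of $Z_S$ whenever $T\subsetneq S$. So the density of $Z_S$ is that of $z_S$ times one factor $Nq_\nu=1+O(\epsilon^{3^{-|T|}})$ for each such $T$. This gives the bound. There are finitely many blocks and values of $\psi$, so one small $\epsilon$ serves every application of Lemma 5.

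The posterior probability of $(e,y)$ given $Z_S=\zeta$ and $C_S=\nu$ is proportional to
$$P(e)P(y)\int q_\nu(x,\zeta)\,w(x,\zeta)\,dP_{e,y}(x).$$
This matrix has rank one, so the posterior is a product law. That proves (7).

**Step 3: Tagging.** Append $\psi$ to each $C_{\{j\}}$ and apply Lemma 6, noting that $2k+1\ge k+2$. The resulting $\phi$ is bounded and implements $f$. The posterior of $(E,Y)$ given $\phi_S$ equals its posterior given the tuple in (7). Hence every $k$-block satisfies $\mathcal I_2$. ∎

### B.10 Proof of Theorem 6.4 (Any Assignment, Any Width)

Every nonempty set of size less than $\tau_t$ lies in a member of $\mathcal B_t$. Necessity therefore follows from Lemma 1. We prove sufficiency.

**Step 1: Reduction.** For each $t$, fix a set $T_t$ of size $\tau_t$ contained in no member of $\mathcal B_t$. Choose a basis of $\mathcal U_0$, and extend it separately to bases of $\mathcal U_1$ and $\mathcal U_3$. The union is a basis of $\mathcal U_1+\mathcal U_3$, whose vectors we assign type $0$, $1$ or $3$ accordingly.

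It suffices to prove (2) for each basis vector $u$ of type $t$ and each $S=[d]\setminus\{i\}$ with $i\in T_t$. Indeed, a member of $\mathcal B_1$ omits an element of $T_0$ and an element of $T_1$. The same holds for $\mathcal B_3$ with $T_0$ and $T_3$.

Let $H=\{z\in\mathbb R^d:\sum_iz_i=0\}$ and $v_i=\mathbf 1/d-\mathbf e_i\in H$. We will take $\phi=Z+f\mathbf 1/d$, where $Z$ has a law $G_x$ on $H$ given $X=x$. Off coordinate $i$, this vector agrees with $Z+fv_i$. So it suffices to show that
$$\int\delta_{f(x)v_i}*G_x\,du(x)=0\qquad(u\text{ of type }t,\ i\in T_t). \tag{8}$$

**Step 2: Divided differences.** Write $T_t=\{i_0,\dots,i_{\tau_t-1}\}$. Let $\Theta_{t,j}$ be the convex combination of $v_{i_0},\dots,v_{i_j}$ with weights uniform on the simplex. Fix $\omega\in H$ and put $\theta_l=\langle\omega,v_{i_l}\rangle$.

By the Hermite–Genocchi formula [6], the divided difference of $\theta\mapsto e^{\mathrm is\theta}$ at $\theta_0,\dots,\theta_j$ equals
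$$\frac{(\mathrm is)^j}{j!}\,\mathbb E\,e^{\mathrm is\langle\omega,\Theta_{t,j}\rangle}.$$
Newton's interpolation formula writes each $e^{\mathrm is\theta_l}$ as a linear combination of these divided differences, with coefficients independent of $s$. Taking Fourier transforms, we see that (8) follows from
$$\int f(x)^j\operatorname{Law}\big(f(x)\Theta_{t,j}\big)*G_x\,du(x)=0\qquad(u\text{ of type }t,\ 0\le j<\tau_t). \tag{9}$$

**Step 3: A signed solution.** Number the pairs $(u,j)$ in (9) by $\rho=1,\dots,n$. By regularity, the measures $f^ju$ are linearly independent. Choose simple functions $g_1,\dots,g_n$ dual to them, and put $g_0=1$. For $0\le b\le n$, define
$$M_{\rho b}=\int g_b(x)f(x)^j\operatorname{Law}\big(f(x)\Theta_{t,j}\big)\,du(x).$$

These entries lie in the commutative ring of compactly supported signed measures on $H$ under convolution. Total mass is a ring homomorphism. By duality and the moment conditions, it sends $M$ to the matrix $[\,0\mid I_n\,]$.

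Let $N_b$ be $(-1)^b$ times the determinant of $M$ with column $b$ deleted. Cofactor expansion gives $\sum_bM_{\rho b}*N_b=0$ for every $\rho$. The mass of $N_0$ is one, and every other $N_b$ has mass zero. So for any probability density $G$ on $H$,
$$G_x=\sum_{b=0}^ng_b(x)\,N_b*G$$
has mass one and solves (9).

**Step 4: Positivity.** Take $G(z)\propto e^{-\|z\|/L}$. If all $N_b$ are supported in the ball of radius $R$, then pointwise
$$|N_b*G-N_b(H)\,G|\le |N_b|(H)\,(e^{R/L}-1)\,G.$$
For large $L$ this gives $G/2\le G_x\le3G/2$ for every $x$. Hence each $G_x$ is a probability density with exponential tails. ∎

### B.11 Proofs of Corollaries 1–4

**Corollary 1.** Take $k=1$. If $\mathcal U_0=\{0\}$, every score satisfies (3). Apply Theorem 6.2 and pad with zeros. Under Assumption 1, apply Theorem 6.3. ∎

**Corollary 2.** Apply Theorem 6.4 with $\mathcal B_t=\{\{j\}:\sigma(j)=t\}$ for $t=1,3$. Then $\tau_1=\tau_3=r=1$ and $o_0(f)=\infty$, so every hypothesis holds. ∎

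**Corollary 3.** Almost every law $P$ has full support and linearly independent cell laws, so assume both. Let $\mathcal C_P$ be the cone of functions $q\ge0$ on $\mathcal X$ for which the matrix $\big(\sum_xq(x)P(x,e,y)\big)_{e,y}$ has rank at most one.

A representation satisfying $\mathcal I_2$ expresses the constant function $\mathbf 1$ as an integral of its likelihood functions, almost all of which lie in $\mathcal C_P$. In finite dimension, such an integral lies in the convex hull of the cone. By Carathéodory's theorem, $\mathbf 1$ is then a sum of $|\mathcal X|$ members of $\mathcal C_P$. Conversely, such a sum defines a finite-valued representation satisfying $\mathcal I_2$.

The set $\mathcal S$ of laws admitting such a sum is a projection of a semialgebraic set. By the Tarski–Seidenberg theorem it is semialgebraic, so its boundary has measure zero. Outside $\mathcal S$, no representation satisfies $\mathcal I_2$.

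Let $P$ be interior to $\mathcal S$. Replace $X$ by a uniform point with a small positive probability. The new law lies in $\mathcal S$, so it has a finite-valued representation satisfying $\mathcal I_2$. Composing the two steps gives such a representation $\psi$ for $P$, and each value it takes has positive probability at every $x$. Multiplication by a positive function preserves linear independence of the cell laws. So Assumption 1 holds. ∎

**Corollary 4.** By (3), one of $o_1(f),o_3(f)$ is at least $n=\lfloor k/2\rfloor$. By Jackson's theorem, every 1-Lipschitz function on $[0,1]$ is uniformly within $C'/(n+1)$ of a polynomial of degree at most $n$, for an absolute constant $C'$. The dual formula for the Wasserstein distance gives the upper bound.

For the lower bound, let $X$ be uniform on the vectors in $\{0,1\}^{k+1}$ of parity $E\in\{0,1\}$. Let $Y$ be independent of $(X,E)$, and take $\phi=X/(k+1)$. Every $k$-block is uniform in every cell. The supports of the sum in the two environments are $1/(k+1)$ apart. ∎

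### B.12 Proofs of Propositions 1 and 2

**Proposition 1.** Given a bounded implementation, let $g(x)$ be the sum of $\mathbb E[\phi_j\mid x]$ over the features satisfying $\mathcal I_1$. Then $o_1(g)\ge1$ and $o_3(f-g)\ge1$. Also $\operatorname{osc}g+\operatorname{osc}(f-g)\le\sum_j\operatorname{osc}\phi_j$, which is the lower bound.

Conversely, let $g$ be admissible in the definition of $\Gamma(f)$. Draw $D\in\{\inf g,\sup g\}$ with conditional mean $g(x)$. Then $f-D$ lies in an interval of length
$$R=2\operatorname{osc}g+\operatorname{osc}(f-g).$$
Use (1) with $D$ in place of $cY$. Given $x$, the law of $\phi_1$ is affine in $g(x)$, that of $\phi_2$ is constant, and that of $\phi_3$ is affine in $f(x)-g(x)$. So $\phi_1$ satisfies $\mathcal I_1$ and the other two satisfy $\mathcal I_3$. The total oscillation is at most
$$\operatorname{osc}g+3R\le7\big(\operatorname{osc}g+\operatorname{osc}(f-g)\big).\qquad∎$$

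**Proposition 2.** Each encoder reads $X$ only through $f$, finitely many simple functions and, in Theorem 6.3, $\psi$. Together these form a finite-valued statistic $\Sigma$.

By Lyapunov's convexity theorem, any measurable set can be cut into two parts of equal mass under each of finitely many atomless finite measures. Halve every level set of $\Sigma$ repeatedly under all the $P_{e,y}$. The resulting binary digits define a uniform function of $X$ that is independent of $(\Sigma,E,Y)$. Using it as the seed leaves the law of $(\phi,f,E,Y)$ unchanged. ∎

## C Limitation

Our results concern exact invariance at the population level. They do not address the joint penalty of [3], or which representation gradient descent finds. The residual HSIC statistics of [3] are guaranteed to vanish under conditional independence only in an additive-noise model. Construction (1) makes the relevant ones vanish as well, but our general theorems concern the invariances themselves.

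The encoders may mix input coordinates. If each feature must depend on a single input coordinate, the necessary conditions remain valid, but the constructions may be unavailable. We determine the required feature size only in the setting of Proposition 1, and the features in Theorem 6.3 can be very large.

Two cases remain unclassified: irregular scores under mixed invariances with blocks larger than one, and distributions that admit an $\mathcal I_2$ representation but fail Assumption 1.
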